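# Random Committees Give Near-Optimal Sparsification in Byzantine-Robust Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth nonconvex learning with $n$ workers, $f$ of them Byzantine, when each worker may send only a $1/\alpha$ fraction of a gradient per round. Under $(G,B)$-gradient dissimilarity, RoSDHB approaches an order-optimal error floor at rate $\alpha/T$. Under the same assumptions and message budget, and for $1\le f\le n/3$, we obtain the rate $\tilde O((1+\alpha/f)/T)$. Our algorithm also converges all the way up to the optimal breakdown point. We prove that its round complexity is optimal, up to a logarithm, among all randomized protocols in which workers return linear measurements of their current gradient. When the Hessian variance is bounded, a variant improves the compression term of Byz-DASHA-PAGE by a factor $\tilde\Omega(f)$.

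## 1 Introduction

A distributed learning system has to cope with limited bandwidth and with workers that lie. The two problems interact, because compression adds noise and noise gives Byzantine workers room to hide.

The best guarantees we know for the joint problem come from two methods. RoSDHB (Gupta et al., 2025) needs only a smooth honest average loss and $(G,B)$-gradient dissimilarity, but it slows down by the full compression ratio $\alpha$. Its bound therefore certifies no saving in total communication. Byz-DASHA-PAGE (Rammal et al., 2024) slows down by $1+\alpha\sqrt{f/n}$ at best, and it also needs bounded Hessian variance. The more recent Byz-DM21 (Li et al., 2026) again pays a factor $\alpha$ with full gradients.

We show that the optimal slowdown in the setting of RoSDHB is $1+\alpha/f$, up to a logarithm. Byzantine workers already force a squared error of about $f/n$ times the honest variance. A sample of about $n/f$ workers adds an error of the same order, so no coordinate needs to be reported by more workers than that. Our algorithm, **Ro**bust **S**parsification by **Co**mmittees (**RoSCo**), gives each coordinate such a sample and spreads the load evenly.

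**Our contributions are the following.**

1. We improve the rate, the admissible range of $f$ and the error floor in the main theorem of Gupta et al. (Theorem 1).
2. We prove a nearly matching lower bound, with no span or zero-respecting restriction on the server (Theorem 2).
3. We improve on Byz-DASHA-PAGE with full gradients, under its own assumptions (Theorem 3).

Section 2 fixes the setting and credits the tools we use. Section 3 presents the algorithm and the results, and Section 4 discusses their limits. The appendices contain the proofs.

## 2 Problem Setting & Background

**Distributed learning.** A set $\mathcal H\subseteq[n]$ of $h=n-f$ honest workers, with $f<n/2$, holds differentiable losses $\mathcal L_i:\mathbb R^d\to\mathbb R$. The server seeks $\hat\theta$ with $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\epsilon$, where $\mathcal L_{\mathcal H}=\frac1h\sum_{i\in\mathcal H}\mathcal L_i$. It starts from $\theta^0$ and knows a bound $\Delta\ge\mathcal L_{\mathcal H}(\theta^0)-\inf\mathcal L_{\mathcal H}$. For vectors $x=(x_i)_{i\in\mathcal H}$ with mean $\bar x$, define the seminorm
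$$D(x)=\Big(\frac1h\sum_{i\in\mathcal H}\|x_i-\bar x\|^2\Big)^{1/2}.$$
We write $\mathbf g(\theta)=(\nabla\mathcal L_i(\theta))_{i\in\mathcal H}$.

**Assumption 1 (Smoothness).** $\nabla\mathcal L_{\mathcal H}$ is $L$-Lipschitz, with $L>0$.

**Assumption 2 ($(G,B)$-gradient dissimilarity).** For all $\theta$, $D(\mathbf g(\theta))^2\le G^2+B^2\|\nabla\mathcal L_{\mathcal H}(\theta)\|^2$.

The next assumption is used only in Theorem 3.

**Assumption 3 (Hessian variance).** For all $\theta,\theta'$, $D(\mathbf g(\theta)-\mathbf g(\theta'))\le L_\pm\|\theta-\theta'\|$.

**Communication compression.** In one round, each worker sends at most $k\le d$ real numbers. We put $\alpha=d/k$ and let $T$ count rounds.

**Byzantine-robustness.** As in Gupta et al., $\mathcal H$ is unknown but fixed before the run. The other workers may collude, and they see every mask and message issued so far, including those of the current round.

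A rule is $(f,\kappa')$-robust if its squared distance to $\bar x$ is always at most $\kappa'D(x)^2$. Every such rule has $\kappa'\ge\kappa$ (Allouah et al., 2023a), where throughout this paper
$$\kappa:=\frac f{n-2f}.$$
Allouah et al. (2023b) show that $\kappa B^2<1$ is necessary for learning, and that an error of order $\kappa G^2/(1-\kappa B^2)$ is unavoidable.

**The result to be improved.** For an $(f,\kappa')$-robust rule with $\kappa'B^2\le1/7$, Theorem 1 of Gupta et al., at its largest step size, gives
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\frac{45\cdot23200\,\alpha L\Delta}{T(1-\kappa'B^2)}+\frac{216\,\kappa'G^2}{1-\kappa'B^2}.\tag{1}$$

**Ideas taken from earlier work.** The closest precursor of RoSCo is the analysis of client subsampling by Allouah et al. (2024). They choose the trimming level by a tail bound and show that enlarging the sample eventually stops helping. We apply this idea to each coordinate, with masks drawn from a shared permutation in the spirit of Szlendak et al. (2022).

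Random groups also appear in Rajput et al. (2019), and clipping against Byzantine-dominated samples in Malinovsky et al. (2023). Our aggregator is the trimmed mean (Yin et al., 2018). Theorem 3 adapts nested and tree-based variance reduction (Zhou et al., 2018; Arora et al., 2023).

The lower bound starts from the randomly rotated chain of Carmon et al. (2020) and places the noise on the newest link, as Arjevani et al. (2023) do. Huang et al. (2022) prove compression lower bounds for zero-respecting methods with worst-case compressors. Bounds coupling dimension and accuracy have recently been studied for zeroth-order access to a single function (Xia and Yuan, 2026; Peng et al., 2026).

## 3 Our Algorithm: Robust Sparsification by Committees (RoSCo)

### 3.1 Description of RoSCo

Let $S\ge1$ be the number of model updates, and set
$$p=(100S)^{-2},\qquad\lambda=\min\{f+1,\ \ln(n/p)\},\qquad\mu=64(1+2\kappa)^3\lambda.$$
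The following procedure estimates the honest mean of vectors $x_i$ held by the workers.

> **Procedure $\mathrm{Est}(x;\eta,r)$**, with tolerance $\eta\in(0,1]$ and radius $r\ge0$.
>
> 1. Put $m=\min\{n,\lceil\mu/\eta^2\rceil\}$. Put $b=f$ if $m=n$, and $b=\lfloor(\sqrt{fm/n}+\sqrt\lambda)^2\rfloor$ otherwise.
> 2. The server draws a fresh uniform permutation $\pi$ of $[n]$. The *committee* of coordinate $c\in[d]$ is $\{\pi((c-1)m+1),\dots,\pi(cm)\}$, with positions read modulo $n$.
> 3. Each worker $i$ sends the coordinates of $x_i$ on whose committees it sits.
> 4. For each coordinate, the server discards the $b$ largest and $b$ smallest reports and averages the rest.
> 5. The server returns the projection of the resulting vector onto the ball of radius $r$ centered at $0$.

> **Algorithm 1 (RoSCo).** Put $\gamma=1/(2L)$. For $s=0,\dots,S-1$:
>
> 1. Broadcast $\theta^s$ and put $r_s=\sqrt{2L\Delta}+L\|\theta^s-\theta^0\|$.
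> 2. Compute $R^s=\mathrm{Est}(\mathbf g(\theta^s);\eta,r_s)$.
> 3. Update $\theta^{s+1}=\theta^s-\gamma R^s$.
>
> Return $\hat\theta$ drawn uniformly from $\theta^0,\dots,\theta^{S-1}$.

**RoSCo complexity.** A worker sits on at most $\lceil dm/n\rceil$ committees, so one call takes $\lceil\alpha m/n\rceil$ rounds. As in RoSDHB, workers send raw gradient coordinates selected by the server, and they keep no state between updates. The server needs no momentum vectors. The bound $\Delta$, which RoSDHB does not need, is used only in the radius $r_s$.

### 3.2 Analysis of RoSCo

Write $\bar\kappa=(\sqrt\kappa+\eta)^2$. The next theorem and its corollaries are proved in Appendix A.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\eta\in(0,1]$ satisfy $\bar\kappa B^2<1$. Algorithm 1 uses $T=S\lceil\alpha m/n\rceil$ rounds, where $m=\min\{n,\lceil\mu/\eta^2\rceil\}$, and*
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\frac{5\lceil\alpha m/n\rceil L\Delta}{T(1-\bar\kappa B^2)}+\frac{\bar\kappa G^2}{1-\bar\kappa B^2}.$$

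*Proof sketch.* We first show that the trimmed mean attains the optimal coefficient $\kappa$ exactly. The bound of Allouah et al. (2023a) is $6\kappa(1+\kappa)$. Passing to a random committee adds at most $\eta$ to $\sqrt\kappa$. The projection controls the rare event that a committee has more than $b$ Byzantine members. A descent inequality for inexact gradients then gives the bound. ∎

Since $\eta$ can be arbitrarily small, Theorem 1 covers the whole feasible range $\kappa B^2<1$. It also replaces the constant $216$ in (1) by a number arbitrarily close to $1$. The main gain is in the rate.

**Corollary 1.** *Let $1\le f\le n/3$, $\kappa B^2\le1/2$ and $\eta=\sqrt\kappa/8$. Then*
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le O\Big(\frac{L\Delta}T\Big(1+\frac{\alpha\lambda}f\Big)\Big)+4\kappa G^2.$$

For a general target $\epsilon$, put
$$H=1+B^2+G^2/\epsilon,\qquad\varrho=1-\kappa(H-1).$$
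Then $\varrho>0$ exactly when $\kappa B^2<1$ and $\epsilon>\kappa G^2/(1-\kappa B^2)$.

**Corollary 2.** *Let $0\le f\le n/3$, $\varrho>0$ and $\epsilon\le L\Delta$. With $\eta=\varrho/(6\sqrt H)$ and $S=\lceil10L\Delta/(\varrho\epsilon)\rceil$, Algorithm 1 achieves $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\epsilon$ with*
$$T=O\Big(\frac{L\Delta}{\varrho\epsilon}\Big(1+\alpha\min\Big\{1,\frac{\lambda H}{\varrho^2n}\Big\}\Big)\Big).$$

**Tightness.** In a *stateless linear protocol*, the server chooses in each round a point $\theta$ and matrices $A_1,\dots,A_n\in\mathbb R^{k\times d}$. Honest worker $i$ returns $A_i\nabla\mathcal L_i(\theta)$. These choices and the final output may be arbitrary measurable functions of earlier replies and a random seed. This class contains RoSDHB and RoSCo.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $f<n/2$, $G,B\ge0$, $Q:=L\Delta/\epsilon\ge C$, $d\ge CQ\ln Q$ and $1\le k\le d$. Consider any stateless linear protocol with*
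$$T\le c\,\frac{L\Delta}\epsilon\Big(1+\alpha\min\Big\{1,\frac Hn\Big\}\Big).$$
*There are $C^\infty$ honest losses satisfying Assumptions 1 and 2, with initial gap at most $\Delta$, on which $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2>\epsilon$. This holds even if the Byzantine workers are known and send zeros.*

*Proof sketch.* The loss hides a chain of $\Theta(Q)$ random directions. In the usual chain, a long query can unlock a link while being only weakly correlated with it. We add gates that prevent this without harming smoothness, so each link costs $\Omega(d)$ measurements. We then split the loss so that, at each query, only $O(1+n/H)$ workers have the newest direction in their gradient. Appendix B gives the proof. ∎

For $f\le n/3$, $\varrho\ge1/2$ and $Q,d$ as in Theorem 2, the optimal number of rounds is thus determined up to the factor $\lambda=O(\min\{f+1,\ln(nQ)\})$.

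**Interplay between compression and robustness.** Take $G>0$ and the target $\epsilon=8\kappa G^2$ in the setting of Corollary 1. Then $H=\Theta(n/f)$, and the optimal slowdown is $\tilde\Theta(1+\alpha/f)$. Compression by any ratio up to $f/\lambda$ therefore costs only a constant factor in rounds. The factor $\alpha$ in (1) is necessary for bounded $f$, but for $f=\Theta(n)$ and $\alpha\ge n$ it is too large by a factor $\tilde\Theta(n)$.

**Comparison with Byz-DASHA-PAGE.** Under Assumption 3, gradient differences can be estimated with smaller committees.

> **Algorithm 2 (RoSCo-VR).** Let $q=2^J$ be the largest power of two not exceeding $\max\{1,\min\{S,\ L/(20\sqrt{\bar\kappa}L_\pm)\}\}$, with $L/0=\infty$. Run Algorithm 1, changing Step 2 whenever $q\nmid s$. In that case, let $2^l$ be the largest power of two dividing $s$, put $s'=s-2^l$, and set
> $$R^s=R^{s'}+\mathrm{Est}\big(\mathbf g(\theta^s)-\mathbf g(\theta^{s'});\ \eta_l,\ L\|\theta^s-\theta^{s'}\|\big),\qquad\eta_l=\min\{1,\ \eta(q/2^l)^{3/4}\}.$$
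> Workers either store or recompute their gradient at $\theta^{s'}$.

**Theorem 3.** *Let Assumptions 1–3 hold, and suppose $\hat\kappa:=\frac98\bar\kappa$ satisfies $\hat\kappa B^2<1$. Algorithm 2 satisfies*
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\frac{5L\Delta/S+\hat\kappa G^2}{1-\hat\kappa B^2},\qquad T\le\alpha+S\Big(1+\frac{\alpha\mu}n\Big(4+\frac7{\eta^2q}\Big)\Big).$$
*For the parameters of Corollary 1, the error is at most $20L\Delta/S+6\kappa G^2$, and*
$$T=O\Big(\alpha+S\Big(1+\frac{\alpha\lambda}n+\frac{L_\pm}L\cdot\frac{\alpha\lambda}{\sqrt{nf}}\Big)\Big).$$

The proof is in Appendix C. The additive $\alpha$ corresponds to the uncompressed initialization in Theorem 2.2 of Rammal et al.

The table lists the factor multiplying $L\Delta/T$ at an error floor $O(\kappa G^2)$. It assumes full gradients, $\alpha\ge2$, $1\le f\le n/3$ and order-optimal aggregation, and it omits initialization. Here $\tilde L$ is the root mean square of the local smoothness constants.

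| Method | Assumptions | Slowdown |
|---|---|---|
| RoSDHB | 1, 2 | $\alpha$ |
| **RoSCo** | 1, 2 | $1+\alpha\lambda/f$ |
| **Lower bound** (stateless linear) | 1, 2 | $1+\alpha/f$ |
| Byz-DM21 | local smoothness, $B=0$ | $\alpha\tilde L/L$ |
| Byz-DASHA-PAGE | 1–3 | $1+(1+L_\pm/L)\,\alpha\sqrt{f/n}$ |
| **RoSCo-VR** | 1–3 | $1+\alpha\lambda/n+(L_\pm/L)\,\alpha\lambda/\sqrt{nf}$ |

Under either set of assumptions, the compression term shrinks by a factor $\Omega(f/\lambda)$. Since $\lambda\le2f$, the new bounds are never worse in order.

## 4 Concluding Remarks

Assigning coordinates to random committees turns sparsification into a provable saving in communication, and the saving is nearly optimal for stateless linear protocols.

Several limits remain. A logarithm separates our upper and lower bounds. Theorem 2 does not cover workers with memory, nonlinear encodings, or Assumption 3. Our upper bounds need the Byzantine set to be fixed in advance, since an adversary who corrupts workers after seeing the masks could capture a committee. Finally, we treat full gradients only, have not optimized the constant in $\mu$, and report no experiments.

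## Appendix A. Proofs for RoSCo

**Lemma A.1.** *Let $m>2b$, and let $\mathrm{TM}$ be the mean of $x_1,\dots,x_m\in\mathbb R$ after removing the $b$ largest and $b$ smallest values. Let $I\subseteq[m]$ have size $m-b$, and let $\bar x_I$ and $\sigma_I^2$ be the mean and variance of $(x_i)_{i\in I}$. Then*
$$|\mathrm{TM}-\bar x_I|^2\le\frac b{m-2b}\,\sigma_I^2.$$

*Proof.* Let $x_{(1)}\le\dots\le x_{(m)}$ be all the values and $y_1\le\dots\le y_{m-b}$ those indexed by $I$. For $1\le i\le m-2b$ we have $y_i\le x_{(b+i)}\le y_{b+i}$, an interlacing also used by Farhadkhani et al. (2022). So $\mathrm{TM}$ lies between the means of two subsets of $I$ of size $m-2b$.

For any such subset $I'$, put $t=|I'|/|I|$. By Cauchy–Schwarz,
$$t\,|\bar x_{I'}-\bar x_I|=\Big|\frac1{|I|}\sum_{i\in I}(\mathbf 1_{i\in I'}-t)(x_i-\bar x_I)\Big|\le\sqrt{t(1-t)}\,\sigma_I.$$
Since $(1-t)/t=b/(m-2b)$, the claim follows. ∎

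**Lemma A.2.** *Suppose the honest inputs $x$ and a radius $r\ge\|\bar x\|$ are fixed before $\pi$ is drawn. For every Byzantine strategy,*
$$\mathbb E\|\mathrm{Est}(x;\eta,r)-\bar x\|^2\le(\sqrt\kappa+\eta)^2D(x)^2+4pr^2.$$

*Proof.* The projection does not increase the distance to $\bar x$, and it leaves that distance at most $2r$. If $m=n$, apply Lemma A.1 to each coordinate with $I=\mathcal H$. Assume now that $m<n$.

*Trimming level.* Put $\delta=f/n$ and $\zeta=\sqrt{\lambda/m}$. Since $1+2\kappa=(1-2\delta)^{-1}$, we have $\zeta\le\eta(1-2\delta)^{3/2}/8$. For $t=\sqrt\delta+\zeta$, we have $b\le t^2m$ and
$$1-2t^2\ge1-2\delta-4\zeta\ge(1-2\delta)/2.$$
In particular $m>2b$. The function $u\mapsto u/\sqrt{1-2u^2}$ equals $\sqrt\kappa$ at $\sqrt\delta$ and has derivative $(1-2u^2)^{-3/2}$. Using also $\lambda\ge1$, we get
$$\sqrt{\frac b{m-2b}}+\frac1{\sqrt{m-b}}\le\sqrt\kappa+\frac{2^{3/2}\zeta}{(1-2\delta)^{3/2}}+\sqrt2\,\zeta\le\sqrt\kappa+\eta.\tag{2}$$

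*Bad committees.* Call a committee bad if it has more than $b$ Byzantine members. If $\lambda=f+1$, then $b\ge f$ and no committee is bad.

Otherwise, the number $X$ of Byzantine members is hypergeometric with mean $\nu=\delta m>0$. The Chernoff bound holds for sampling without replacement (Hoeffding, 1963, Theorem 4). For $u\ge\nu$ it gives
$$\mathbb P(X\ge u)\le e^{-(u\ln(u/\nu)-u+\nu)}\le e^{-(\sqrt u-\sqrt\nu)^2},$$
where the second step uses $\ln(u/\nu)\ge2(1-\sqrt{\nu/u})$. Hence $\mathbb P(X>b)\le e^{-\lambda}=p/n$. There are at most $n$ distinct committees, so the event that some committee is bad contributes at most $4pr^2$.

*Good committees.* Fix a coordinate $c$, with honest mean $\bar x_c$ and honest variance $\sigma_c^2$. Condition only on its own committee being good. Choose a uniform subset $I$ of $m-b$ honest members of that committee. By symmetry, $I$ is a uniform $(m-b)$-subset of $\mathcal H$. Thus, in this coordinate,
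$$\mathbb E\sigma_I^2\le\sigma_c^2,\qquad\mathbb E(\bar x_I-\bar x_c)^2\le\sigma_c^2/(m-b).$$
Whatever the Byzantine reports are, Lemma A.1 gives
$$|\mathrm{TM}_c-\bar x_c|\le\sqrt{b/(m-2b)}\,\sigma_I+|\bar x_I-\bar x_c|.$$
Minkowski's inequality and (2) yield $\mathbb E[(\mathrm{TM}_c-\bar x_c)^2\mathbf 1_{c\text{ good}}]\le(\sqrt\kappa+\eta)^2\sigma_c^2$. Summing over $c$ bounds the contribution of the event that all committees are good. ∎

**Notation.** Put $g^s=\nabla\mathcal L_{\mathcal H}(\theta^s)$ and $e^s=R^s-g^s$. For a random sequence $X$, define the norm
$$[X]=\Big(\mathbb E\sum_{s=0}^{S-1}\|X^s\|^2\Big)^{1/2}.$$
The projections make all iterates bounded, so the norms below are finite.

**Lemma A.3.** *For both algorithms, $\|g^s\|\le r_s$ and*
$$[g]^2+\tfrac12[R]^2\le4L\Delta+[e]^2.\tag{3}$$
*Moreover, for any indices $t(s)\le s$,*
$$2\sqrt p\,\big[(r_{t(s)})_s\big]\le\tfrac1{50}\sqrt{2L\Delta}+\tfrac1{100}[R].\tag{4}$$

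*Proof.* Smoothness gives $\|g^0\|^2\le2L\Delta$, and hence $\|g^s\|\le r_s$. With $\gamma=1/(2L)$ it also gives
$$\mathcal L_{\mathcal H}(\theta^{s+1})-\mathcal L_{\mathcal H}(\theta^s)\le-\gamma\langle g^s,R^s\rangle+\tfrac\gamma4\|R^s\|^2=\tfrac\gamma2\big(\|e^s\|^2-\|g^s\|^2-\tfrac12\|R^s\|^2\big).$$
Summing proves (3). For $t<S$ we have $L^2\|\theta^t-\theta^0\|^2\le\frac S4\sum_{s<S}\|R^s\|^2$. Therefore $[(r_{t(s)})_s]\le\sqrt{2L\Delta S}+\frac S2[R]$, which gives (4). ∎

**Proof of Theorem 1.** Apply Lemma A.2 conditionally on the past at each step. Assumption 2 and (4) give
$$[e]^2\le\bar\kappa(SG^2+B^2[g]^2)+L\Delta+\tfrac12[R]^2.$$
By (3), $(1-\bar\kappa B^2)[g]^2\le5L\Delta+S\bar\kappa G^2$. Finally, $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2=[g]^2/S$. ∎

**Proof of Corollary 1.** Here $f/n\le\kappa\le1$, so $m=O(\lambda n/f)$. Also $\bar\kappa=81\kappa/64$, so $1-\bar\kappa B^2\ge47/128$ and $\bar\kappa/(1-\bar\kappa B^2)\le4\kappa$. ∎

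**Proof of Corollary 2.** The choice of $\eta$ gives
$$\bar\kappa(H-1)\le1-\varrho+\varrho/3+\varrho^2/36\le1-\varrho/2.$$
Hence $\bar\kappa B^2<1$ and $5L\Delta/S+\bar\kappa G^2\le\epsilon(1-\bar\kappa B^2)$. The round count follows from $m\le\min\{n,O(\lambda H/\varrho^2)\}$. ∎

## Appendix B. Proof of the Lower Bound

Symbols introduced here are local to this appendix. The letter $C$ denotes absolute constants.

### B.1 A gated chain

Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$a(t)=\psi(t-3),\qquad\phi(t)=136\big(\tfrac\pi2+\arctan t\big),\qquad\chi(t)=1-\psi(t/M-1),$$
$$\nu(t)=t^2\big(\psi(t-2)-\psi(t-300)\big),\qquad e(t)=t^2-\nu(t).$$
We use the following properties:

- $0<\phi'\le136$, and $\phi'\ge8$ on $[-4,4]$.
- $0\le e(t)\le t^2$, and $e=0$ on $[3,300]$.
- $|e'(t)|\le C_0|t|$ for an absolute constant $C_0$.

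Fix the absolute constant $M=\max\{8+8\cdot136^2,\ 4C_0\|\phi\|_\infty\|\psi'\|_\infty\}$.

Let $N\ge2$. For $(r,y)\in\mathbb R\times\mathbb R^N$, with the convention $y_0=4$, put
$$\rho=r-\sum_{i=1}^N\nu(y_i),\qquad s_j=1+\sum_{i=j}^Na(y_i),\qquad\ell_j=a(y_{j-1})\phi(y_j),\qquad\chi_j=\chi(\rho/s_j).$$
We call $\ell_j$ a link and $\chi_j$ its gate. Let $W_N(r,y)=\sum_{j=1}^N\ell_j\chi_j$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_N\in\mathbb R^d$, define
$$F(x)=\tfrac12\|x\|^2-W_N(\|x\|^2,U^\top x).$$
At a point $x$ we write $y=U^\top x$ and $w=x-Uy$. Then $\rho=\|w\|^2+\sum_ie(y_i)\ge0$.

Let $\mathcal J=\{j:M\le\rho/s_j\le2M\}$. Gates outside $\mathcal J$ are locally constant. If $\mathcal J\ne\emptyset$, then
$$\sum_{j\in\mathcal J}a(y_{j-1})\le s_{\min\mathcal J}\le\frac\rho M,\qquad\text{and}\qquad s_j\ge\frac\rho{2M}\ \text{ for }j\in\mathcal J.\tag{5}$$
Consequently $A:=-\partial_rW_N=\sum_j\ell_j|\chi'(\rho/s_j)|/s_j$ satisfies
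$$0\le A\le2\|\phi\|_\infty\|\psi'\|_\infty/M\le1/(2C_0).$$
Differentiating in $y_i$ gives
$$\partial_{y_i}W_N=A\nu'(y_i)+a(y_{i-1})\phi'(y_i)\chi_i+a'(y_i)E_i,\tag{6}$$
where
$$E_i=\mathbf 1_{i<N}\,\phi(y_{i+1})\chi_{i+1}+\sum_{j\le i}\ell_j|\chi'(\rho/s_j)|\frac\rho{s_j^2}\ \in\ \big[0,\ \|\phi\|_\infty+2MA\big].$$
Thus $|\partial_{y_i}W_N|\le C$, and this derivative vanishes unless $y_i>2$ or $y_{i-1}>3$.

**Lemma B.1.** *The following hold for all $N$ and $U$.*

1. *$F(0)-\inf F\le\|\phi\|_\infty N$.*
2. *$\nabla F$ is $L_0$-Lipschitz for an absolute constant $L_0$.*
3. *If $y_N<4$, then $\|\nabla F(x)\|>1$.*

*Proof.* Part 1 follows from $0\le W_N\le\|\phi\|_\infty N$.

*Part 2.* As functions of $x$, each of $\rho,s_j,\ell_j$ is nonnegative and has Hessian norm at most $C$. Indeed, the Hessians of the first two are diagonal in an orthonormal basis extending $(u_i)$, and $\ell_j$ depends on at most two coordinates. Any such function $\Phi$ satisfies $\|\nabla\Phi\|^2\le2C\Phi$. For $j\in\mathcal J$, the quantities $s_j$ and $\rho$ are comparable, so
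$$\|\nabla\chi_j\|\le C\rho^{-1/2},\qquad\|\nabla^2\chi_j\|\le C/\rho.$$

Fix a unit vector $\xi$. Put $t_j=(\langle u_{j-1},\xi\rangle^2+\langle u_j,\xi\rangle^2)^{1/2}$, with $u_0=0$, so that $\sum_jt_j^2\le2$. Then $|\partial_\xi^2\ell_j|\le Ct_j^2$ and $|\partial_\xi\ell_j|\le Ct_j\sqrt{a(y_{j-1})}$. The product rule gives
$$\Big|\partial_\xi^2\sum_j\ell_j\chi_j\Big|\le C\sum_jt_j^2+C\sum_{j\in\mathcal J}t_j\sqrt{\frac{a(y_{j-1})}\rho}+C\sum_{j\in\mathcal J}\frac{a(y_{j-1})}\rho.$$
By (5) and Cauchy–Schwarz, this is bounded by an absolute constant.

*Part 3.* The component of $\nabla F$ orthogonal to the columns of $U$ is $(1+2A)w$. By (6), its component along $u_i$ is
$$g_i=y_i+Ae'(y_i)-a(y_{i-1})\phi'(y_i)\chi_i-a'(y_i)E_i,$$
where $|Ae'(y_i)|\le|y_i|/2$. Suppose that $\|\nabla F(x)\|\le1$ and $y_N<4$. If $y_i\notin(3,4)$, then $a'(y_i)=0$, and so
$$|y_i|\le2|g_i|+272\,a(y_{i-1}).\tag{7}$$
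In particular, every $y_i$ is at most $274$.

Let $j$ be the first index with $y_j<4$. For $i<j$ we have $e(y_i)=0$. For $i\ge j$, either $e(y_i)=0$ or (7) applies. Hence
$$\rho\le\|w\|^2+\sum_{i\ge j}\big(8g_i^2+8\cdot136^2\,a(y_{i-1})\big)\le8+8\cdot136^2s_j\le Ms_j.$$
So $\chi_j=1$. Since also $a(y_{j-1})=1$, we get $g_j\le y_j+|y_j|/2-\phi'(y_j)$. The right side is at most $-2$, both for $y_j\le-4$ and for $|y_j|<4$. This contradicts $\|\nabla F(x)\|\le1$. ∎

### B.2 Splitting the chain among workers

Take $\mathcal H=[h]$. Fix $v\in[h]$ and a small $\omega>0$.

The functions $\beta_l(t)=\psi(t-l+1)-\psi(t-l)$, for $l\in\mathbb Z$, are nonnegative and sum to $1$. Each has integral $1$, and at most two are nonzero at any point. For $i\in[h]$, let $I_i$ be the set of integers congruent modulo $h$ to one of $i+1,\dots,i+v$. Define the staircase
$$\sigma_i(t)=\frac hv\int_0^t\sum_{l\in I_i}\beta_l(t'/\omega)\,dt'.$$
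Each integer lies in exactly $v$ of the sets $I_i$. Also, $\sigma_i$ is nondecreasing and fixes every multiple of $h\omega$. Therefore, for all $t$,
$$0\le\sigma_i'(t)\le\frac hv,\qquad\frac1h\sum_i\sigma_i'(t)=1,\qquad|\sigma_i(t)-t|\le h\omega,\qquad\#\{i:\sigma_i'(t)\ne0\}\le2v.\tag{8}$$

We apply the staircase only at the front of the chain. Put $\vartheta_N=0$, and $\vartheta_l(y)=\prod_{l'>l}(1-\psi(2y_{l'}-3))$ for $l<N$. With $\sigma_i$ acting entrywise, define
$$Y^i_l(y)=y_l+\vartheta_l(\sigma_i(y))\,\big(\sigma_i(y_l)-y_l\big),\qquad F^i(x)=\tfrac12\|x\|^2-W_N\big(\|x\|^2,Y^i(U^\top x)\big).$$
The local losses are $\Lambda_i=F^i$ for $i<h$, and $\Lambda_h=hF-\sum_{i<h}F^i$. They are $C^\infty$, and their average is exactly $F$. Let $V(x)=\frac1h\sum_i\|\nabla\Lambda_i(x)-\nabla F(x)\|^2$.

**Lemma B.2.** *There is an absolute constant $C_1$ such that, for $\omega$ small enough in terms of $N$ and $h$, we have $V(x)\le C_1h/v$ for all $x$ and $U$. Moreover, $V(x)=0$ if $y_N\ge4$ or $v=h$.*

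*Proof.* In this proof, $O(\omega)$ may depend on $N$ and $h$, but not on $x$ or $U$. By (8), $Y^i(y)=y+O(\omega)$, and the Jacobian of $Y^i$ is
$$\mathrm{diag}\big(1+\vartheta_l(y)(\sigma_i'(y_l)-1)\big)+O(\omega).$$
Since $\nu$ is bounded, $W_N$ vanishes for $r\ge CN$. So only a compact set of arguments $(r,y)$ matters, and the chain rule gives
$$\nabla F^i(x)=\nabla F(x)-\sum_l(\sigma_i'(y_l)-1)\,\vartheta_l(y)\,\partial_{y_l}W_N(\|x\|^2,y)\,u_l+O(\omega).\tag{9}$$
By (8), the middle terms sum to zero over $i\in[h]$. Hence (9) with $i=h$ also holds for $\nabla\Lambda_h$.

Let $l^*$ be the last index in $\{0,\dots,N\}$ with $y_{l^*}>2$. Then $\vartheta_l(y)=0$ for $l<l^*$, and $\partial_{y_l}W_N=0$ for $l>l^*+1$. So at most two indices $l$ contribute to (9). Since $|\partial_{y_l}W_N|\le C$ and $\frac1h\sum_i(\sigma_i'-1)^2\le h/v$, the bound on $V$ follows.

If $y_N\ge4$, all $\vartheta_l(\sigma_i(y))$ vanish near $x$. If $v=h$, each $\sigma_i$ is the identity. In both cases every $\Lambda_i$ equals $F$ near $x$. ∎

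Fix such an $\omega$, small enough that also $h\omega\le1/4$ and $N\|\nu'\|_\infty h\omega\le1$. Put $c_1=(2M)^{-1/2}$ and $\tau=(16MN)^{-1/2}$. For $1\le j<N$, write $z=x-\sum_{l<j}y_lu_l$. Call $x$ **$j$-shallow** if
$$|y_j|\le c_1\|z\|\qquad\text{and}\qquad|y_l|\le\tau\|z\|\ \text{ for all }l>j.$$

**Lemma B.3.** *There are measurable vector-valued maps $P_{ij}$ and scalar maps $\xi_{ij}$, not depending on $U$, such that at every $j$-shallow point, $\|\nabla F(x)\|>1$ and*
$$\nabla\Lambda_i(x)=P_{ij}(x,u_{<j},y_j)+\xi_{ij}(x,u_{<j},y_j)\,u_j.\tag{10}$$
*For each $j$ and every value of the arguments, $\xi_{ij}\ne0$ for at most $3v$ workers $i$.*

*Proof.* At a shallow point, $\|w\|^2\ge(1-c_1^2-N\tau^2)\|z\|^2\ge\|z\|^2/2$. Replacing $y$ by $Y^i(y)$ changes $\rho$ by at most $1$. So, in $F$ and in every $F^i$,
$$\rho\ge\|z\|^2/2-1.\tag{11}$$
We split on $\|z\|$, which is a function of $x$ and $u_{<j}$.

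*Case $\|z\|>1/\tau$.* By (11), $\rho>8MN-1>2M(N+1)$, so all gates vanish near $x$. Thus $\nabla\Lambda_i(x)=\nabla F(x)=x$, and $\|x\|>1$. Take $P_{ij}=x$ and $\xi_{ij}=0$.

*Case $\|z\|\le1/\tau$.* Now $|y_l|\le1$ for all $l>j$, so $\|\nabla F(x)\|>1$ by Lemma B.1. Near $x$, the values $y_l$, $\sigma_i(y_l)$ and $Y^i_l$ stay below $3/2$ for $l>j$. They therefore do not affect $\rho$, the sums $s_1,\dots,s_N$, or the products $\vartheta_1,\dots,\vartheta_j$. All links beyond $j+1$ vanish, and $Y^i_j=\sigma_i(y_j)$.

The term $\ell_{j+1}\chi_{j+1}$ also vanishes near $x$, in $F$ and in every $F^i$:

- If $y_j<5/2$, then $a(y_j)=a(\sigma_i(y_j))=0$ near $x$.
- If $y_j\ge5/2$, shallowness gives $\|z\|^2\ge25M/2$. Then (11) gives $\rho>2M=2Ms_{j+1}$, so the gate is zero near $x$.

Hence, near $x$,
$$F=\tfrac12\|x\|^2-W_j(\|x\|^2,y_1,\dots,y_j),\qquad F^i=\Gamma_{ij}\big(\|x\|^2,y_1,\dots,y_{j-1},\sigma_i(y_j)\big),$$
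for smooth functions $\Gamma_{ij}$ that do not depend on $U$. Differentiating these formulas defines $P_{ij}$ and $\xi_{ij}$, at shallow and non-shallow points alike. For $i<h$, the coefficient $\xi_{ij}$ contains the factor $\sigma_i'(y_j)$. By (8), at most $2v+1\le3v$ coefficients are nonzero. ∎

### B.3 Counting measurements

We use two standard facts about a uniform unit vector $u$ in a space of dimension $d'$.

First, concentration on the sphere (Vershynin, 2018, Theorem 5.1.4) gives an absolute $c_2>0$ such that, for a fixed orthogonal projection $\Pi$ of rank $m$ and all $t>0$,
$$\mathbb P\big(\|\Pi u\|>\sqrt{m/d'}+t\big)\le2e^{-c_2d't^2}.\tag{12}$$

Second, (12) remains true when $\Pi$ projects onto the span of at most $m$ adaptively chosen vectors, each a function of the inner products of $u$ with the earlier ones. To see this, orthonormalize the vectors and pad them to exactly $m$. By induction, given the first $l$ inner products, the remaining part of $u$ is uniform on a sphere in the orthogonal complement. So the $m$ inner products have the same joint law as $m$ fixed coordinates of $u$. This argument is also used by Peng et al. (2026, Appendix F).

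**Lemma B.4.** *Let $d\ge C_2N\ln N$ for a large absolute constant $C_2$, and put $R=1+\lfloor c_1^2d/(64vk)\rfloor$. For every stateless linear protocol with $T<(N-1)R$, there is a $U$ for which its output $\hat x$ satisfies $\|\nabla F(\hat x)\|>1$ with probability at least $1/2$.*

*Proof.* Let the Byzantine workers send zeros. Fix the seed, and draw $U$ uniformly among orthonormal frames. Treat the output as query $T+1$, and divide the queries into consecutive phases $j=1,\dots,N-1$ of length $R$.

Consider a surrogate run in which every query of phase $j$ is answered using the right side of (10), whether or not it is shallow. Given $u_{<j}$, one such round can be answered from at most $1+3vk\le4vk$ adaptive linear measurements of $u_j$. We first measure $y_j$, and then measure $A_iu_j$ for the workers with $\xi_{ij}\ne0$.

Fix a surrogate query $x$ in phase $j$. Given $u_{<j}$, the vector $u_j$ is uniform on the unit sphere of a space of dimension $d'\ge d/2$. The vector $z$ is determined by at most $4vk(R-1)$ measurements of $u_j$. Append $z$ as one further measurement. The total is at most $c_1^2d/16+1\le c_1^2d'/4$. The adaptive form of (12), with $t=c_1/2$, gives
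$$\mathbb P(|y_j|>c_1\|z\|)\le2e^{-c_2c_1^2d/8}.$$

For $l>j$, condition on $u_{\le j}$, which determines $x$. Then $u_l$ is uniform on the unit sphere of a space of dimension at least $d/2\ge4/\tau^2$. By (12) with $m=1$ and $t=\tau/2$,
$$\mathbb P(|y_l|>\tau\|z\|)\le2e^{-c_2\tau^2d/8}.$$

Since $R\le d$ and $\tau\le c_1$, the probability that some surrogate query is not shallow for its phase is at most
$$2N^2d\,e^{-c_2d/(128MN)}\le1/2,$$
provided $C_2$ is large. When all surrogate queries are shallow, Lemma B.3 and induction on rounds show that the true run equals the surrogate run, and that $\|\nabla F(\hat x)\|>1$. Averaging over the seed and applying Fubini's theorem yields a fixed $U$. ∎

**Proof of Theorem 2.** Choose
$$N=\Big\lfloor\frac Q{2L_0\|\phi\|_\infty}\Big\rfloor,\qquad v=\min\Big\{h,\Big\lceil\frac{2C_1h}{H-1}\Big\rceil\Big\},\qquad\mathcal L_i(\theta)=\frac{2\epsilon L_0}L\,\Lambda_i\Big(\frac{L(\theta-\theta^0)}{L_0\sqrt{2\epsilon}}\Big),$$
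with $v=h$ if $H=1$. For $C$ large, we have $N\ge2$ and $d\ge C_2N\ln N$.

The rescaling multiplies gradients by $\sqrt{2\epsilon}$. By Lemma B.1, $\mathcal L_{\mathcal H}$ is $L$-smooth and has initial gap at most $\Delta$.

To check Assumption 2, take a point where $V\ne0$. By Lemma B.2, $v<h$ and $y_N<4$, so $\|\nabla\mathcal L_{\mathcal H}\|^2>2\epsilon$ there. Consequently
$$D(\mathbf g(\theta))^2\le2\epsilon C_1h/v\le\epsilon(H-1)\le G^2+B^2\|\nabla\mathcal L_{\mathcal H}(\theta)\|^2.$$

If $T<(N-1)R$, Lemma B.4 gives an instance on which $\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2>2\epsilon$ with probability at least $1/2$. The expectation then exceeds $\epsilon$.

It remains to bound $(N-1)R$ from below. If $H\le2$, then $v\le h\le2h/H$. Otherwise $v\le1+4C_1h/H$. In both cases $1/v=\Omega(\min\{1,H/n\})$. Since $R\ge\max\{1,c_1^2\alpha/(64v)\}$, we conclude that $(N-1)R=\Omega\big(Q(1+\alpha\min\{1,H/n\})\big)$. ∎

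## Appendix C. Proof for RoSCo-VR

**Proof of Theorem 3.** If $q=1$, the two algorithms coincide and Theorem 1 gives the error bound. For the error analysis, assume $q\ge2$. Then $q\le S$ and $\gamma L_\pm q\sqrt{\bar\kappa}\le1/40$.

*Error decomposition.* Let $\varepsilon^t$ be the output of the call to Est at step $t$, minus the honest mean of its inputs. Call $t$ an *anchor* if $q\mid t$. Otherwise, say that $t$ has *level* $l$ if $2^l$ is the largest power of two dividing it.

Put $t_l(s)=2^l\lfloor s/2^l\rfloor$. Unrolling the recursion for $R^s$ gives
$$e^s=e_J^s+\sum_{l<J}e_l^s.$$
Here $e_J^s=\varepsilon^{t_J(s)}$. For $l<J$, we set $e_l^s=\varepsilon^{t_l(s)}$ if the binary digit of $s$ with weight $2^l$ is $1$, and $e_l^s=0$ otherwise.

*Differences.* Let $t$ have level $l$. Assumption 1 shows that the radius used at step $t$ is valid for Lemma A.2. With Assumption 3, that lemma gives
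$$\mathbb E\|\varepsilon^t\|^2\le K_l^2\,\mathbb E\|\theta^t-\theta^{t-2^l}\|^2\le K_l^2\gamma^22^l\sum_{u=t-2^l}^{t-1}\mathbb E\|R^u\|^2,$$
where $K_l=(\sqrt\kappa+\eta_l)L_\pm+2\sqrt p\,L$. Each such $\varepsilon^t$ occurs at most $2^l$ times in the sequence $e_l$, and the windows $[t-2^l,t)$ are disjoint. Hence $[e_l]\le K_l\gamma2^l[R]$.

Since $\sum_{l<J}\eta_l2^l\le\eta q\sum_{i\ge1}2^{-i/4}\le6\eta q$, we obtain
$$\sum_{l<J}[e_l]\le\big(6\gamma L_\pm q\sqrt{\bar\kappa}+q\sqrt p\big)[R]\le\big(\tfrac6{40}+\tfrac1{100}\big)[R].$$

*Anchors.* By Assumption 3,
$$D(\mathbf g(\theta^{t_J(s)}))\le D(\mathbf g(\theta^s))+L_\pm\|\theta^s-\theta^{t_J(s)}\|.$$
Cauchy–Schwarz within each block of $q$ steps gives $[(\theta^s-\theta^{t_J(s)})_s]\le\gamma q[R]$. Lemma A.2, Assumption 2 and (4) now yield
$$[e_J]\le\sqrt{\bar\kappa(SG^2+B^2[g]^2)}+\tfrac1{40}[R]+\tfrac1{50}\sqrt{2L\Delta}+\tfrac1{100}[R].$$

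*Convergence.* Adding the two estimates gives
$$[e]\le\sqrt{\bar\kappa(SG^2+B^2[g]^2)}+Z,\qquad Z=\tfrac1{50}\sqrt{2L\Delta}+\tfrac15[R].$$
Young's inequality gives $Z^2\le L\Delta/250+[R]^2/20$. A second application gives
$$[e]^2\le\tfrac98\bar\kappa(SG^2+B^2[g]^2)+9Z^2\le\hat\kappa(SG^2+B^2[g]^2)+L\Delta+\tfrac12[R]^2.$$
Substituting in (3) proves the error bound.

*Rounds.* Now let $q\ge1$ be arbitrary. A call with committee size $m$ costs at most $1+\alpha m/n$ rounds. The calls are as follows:

- The first anchor has $m\le n$.
- At most $S/q$ further anchors have $m\le2\mu/\eta^2$.
- At most $S/2^l$ steps of level $l$ have $m\le2\mu\big(1+\eta^{-2}(2^l/q)^{3/2}\big)$.

Therefore
$$T\le S+\alpha+\frac{2\alpha\mu S}n\Big(2+\frac1{\eta^2q}\sum_{i\ge0}2^{-i/2}\Big),$$
and the last sum is less than $7/2$. This proves the general round bound.

For the parameters of Corollary 1, we have $\hat\kappa=(9/8)^3\kappa\le3\kappa/2$, which gives the stated error. The choice of $q$ ensures $1/q\le2/S+40\sqrt{\bar\kappa}L_\pm/L$. Together with $\mu=O(\lambda)$, $\kappa=\Theta(f/n)$ and $\lambda\le2f$, this gives the stated number of rounds. ∎
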